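# OSCILLATION REGULARIZATION IN HIGHER DIMENSIONS: APPROXIMATION ALGORITHMS AND A PLANAR OBSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oscillation regularization restores a function $f$ with $L$ samples by minimizing

$$\underbrace{\|f-g\|_1}_{\text{error}}+\lambda\cdot\underbrace{\#\text{ local maxima and minima of } g}_{\mathrm{osc}(g)} .$$

Gu, Zheng and Tomasi solved this problem on a chain and asked how to extend the computation to higher dimensions. We give polynomial time approximation algorithms for grids of every fixed dimension $d\ge2$, and we show that planarity is an obstruction.

If diagonal samples count as neighbors and there are $V$ gray levels, the minimum can be approximated within $O(V)$, independently of $L$. For arbitrary values we let $g$ live on a grid four times finer. For any prescribed bounds on the numbers of maxima and of minima, we then find a function that obeys both and whose error is within $O(\log L)$ of the best possible on the finer grid. This holds for the 8-neighbor grid in the plane and for both standard neighborhoods when $d\ge3$.

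The remaining case, the planar 4-neighbor grid, behaves differently. There it is NP-hard to approximate the minimum within $L^{1/9}$, both on the original grid and after any fixed refinement, for integer values in a range of polynomial size.

**Index Terms:** Oscillation, Regularization, Topological Simplification, Approximation Algorithms, Hardness

## 1. INTRODUCTION

The number of local extrema measures the complexity of a signal without penalizing its edges. Gu, Zheng and Tomasi [1] used it as a prior and minimized the resulting objective by dynamic programming over ascending and descending intervals. Images and volumes have no such intervals, and the extension to them was left open. This paper studies that extension.

### 1.1. Literature Review

Exact methods for additive errors are known on chains [1] and, for a single maximum, on trees [2]. On surfaces, the available guarantees concern the supremum norm. Persistence-sensitive simplification [3] was solved optimally by Bauer, Lange and Wardetzky [4]. Both methods may subdivide the domain of a piecewise linear input, as our second algorithm does. The supremum norm, however, charges as much for changing one pixel as for changing all of them.

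Gray, Kammer, Löffler and Silveira [5] confine each vertex of a terrain to its own interval. They show that minimizing the number of minima alone is easy, while the total number of extrema is hard to approximate within $O(\log\log n)$ on $n$ vertices. Their constraints are rigid. In our problem any pixel may be changed at a price, so a reduction must survive arbitrary local rewiring.

For additive errors, methods that combine cutting with filling have been developed for terrains [6] and shapes [7]. We know of no approximation guarantee for them. Removing maxima alone is related to priority Steiner trees, which have logarithmic approximations [8, 9].

### 1.2. A Topological Conflict

A maximum can be removed by cutting it down, or by raising a ridge from it to higher ground. A minimum can be filled, or drained through a valley. Ridges and valleys are essential: one pixel can join two large regions that are expensive to flatten.

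Cutting and filling can always be combined (Lemma 1). The difficulty is that a ridge and a valley may have to cross. In a planar graph they cannot. With diagonal neighbors, or with a third dimension, they can, provided that there is a little room. All three of our theorems come from this distinction.

### 1.3. Our Contributions

First, for a finite range and diagonal neighbors, we obtain a ratio that does not depend on the size of the image. Second, on a subdivided nonplanar grid, we show that repeatedly removing the extremum that costs the least work is optimal within a logarithmic factor. One greedy run for maxima and one for minima serve all target counts, and hence all $\lambda$. Third, we prove that on the planar grid no polynomial time algorithm has such a guarantee unless P = NP.

To our knowledge these are the first approximation guarantees for the objective of [1] on grids of dimension at least two. We have not optimized the constants.

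### 1.4. Organization

Section 2 gives the definitions and states the theorems. Section 3 contains the two algorithms. Section 4 proves the planar lower bound, and Section 5 lists what remains open.

## 2. OSCILLATION REGULARIZATION ON GRIDS

Let $\Omega=\{1,\dots,n\}^d$ and $L=n^d$, where $d\ge2$ is fixed and $n$ is a multiple of 4. Two points are adjacent in the *face* neighborhood if their $\ell_1$ distance is 1, and in the *full* neighborhood if their $\ell_\infty$ distance is 1. For $d=2$ these are the 4-neighbor and 8-neighbor grids. Degrees are less than $3^d$. Inputs are rational, and $\lambda\ge0$.

**Definition 1 (Local Extrema).** *A plateau of $g$ is a connected component of a set $\{g=t\}$. It is a local maximum if it has no higher neighbor, and a local minimum if it has no lower neighbor. Their numbers are $\mathrm{osc}^+(g)$ and $\mathrm{osc}^-(g)$, and $\mathrm{osc}=\mathrm{osc}^++\mathrm{osc}^-$.*

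Unlike [1], we also count extrema that touch the boundary. The problem is to approach

$$\mathrm{OPT}=\min_g\ \{\|f-g\|_1+\lambda\,\mathrm{osc}(g)\}. \tag{1}$$

**Definition 2 (Subdivision).** *The grid $\Omega_\kappa=\{1,\dots,\kappa n\}^d$ replaces each $u\in\Omega$ by a block of $\kappa^d$ pixels and has the same type of neighborhood. The function $f_\kappa$ equals $f(u)$ on the block of $u$.*

Subdivision preserves the numbers of extrema and multiplies additive errors by $\kappa^d$. A guarantee against all functions on $\Omega_\kappa$ therefore also holds, after normalization, against all functions on $\Omega$.

**Theorem 1.** *Use the full neighborhood, and let $f$ and $g$ take values in $\{1,\dots,V\}$. A function on $\Omega$ with objective at most $5\cdot24^d\,V\cdot\mathrm{OPT}$ can be found in time polynomial in $V$ and the input size.*

**Theorem 2.** *Use the full neighborhood with $d\ge2$, or the face neighborhood with $d\ge3$. Fix an integer $p\ge1$. Given $f$ on $\Omega$ and integers $k^+,k^-\ge1$, one can find in polynomial time a function $g$ on $\Omega_4$ with $\mathrm{osc}^\pm(g)\le k^\pm$ such that*

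$$\|f_4-g\|_p^p\le 2^{p+2}\,36^d\,(1+\ln L)\,\|f_4-g^*\|_p^p$$

*for every real function $g^*$ on $\Omega_4$ with $\mathrm{osc}^\pm(g^*)\le k^\pm$. In particular, (1) for $f_4$ on $\Omega_4$ can be approximated within $O(\log L)$.*

**Theorem 3.** *Use the face neighborhood with $d=2$, and fix an integer $\kappa\ge1$. It is NP-hard to approximate (1) for $f_\kappa$ on $\Omega_\kappa$ within $L^{1/9}$, even for integer $f$ with $|f|\le L$.*

From every point, a path along which $g$ does not decrease leads into a local maximum. Every local maximum is a component of a superlevel set. Hence

$$\mathrm{osc}^+(g)\le k\iff\text{some set of at most $k$ points meets every component of every }\{g\ge t\}. \tag{2}$$

Both algorithms finish with the following form of morphological reconstruction [10].

**Definition 3 (Cutting and Filling).** *For a nonempty set $S$ of seeds, $\mathrm{cut}_S\,h(x)$ is the largest $t$ such that a path in $\{h\ge t\}$ joins $x$ to $S$. Dually, $\mathrm{fill}_S\,h=-\mathrm{cut}_S(-h)$.*

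Both operators are monotone in $h$, and $\mathrm{cut}_S\,h\le h\le\mathrm{fill}_S\,h$.

**Lemma 1.** *The function $g=\mathrm{fill}_{S^-}\mathrm{cut}_{S^+}G$ satisfies $\mathrm{osc}^\pm(g)\le|S^\pm|$ and $\mathrm{cut}_{S^+}G\le g\le\mathrm{fill}_{S^-}G$.*

*Proof.* The inequalities follow from monotonicity. Put $c=\mathrm{cut}_{S^+}G$. The set $\{c\ge t\}$ is the union of the components of $\{G\ge t\}$ that meet $S^+$. So $S^+$ meets every local maximum of $c$, and likewise $S^-$ meets every local minimum of $g$.

If $x,y$ are adjacent and $c(x)\le c(y)$, then $g(x)\le\max\{c(x),g(y)\}=g(y)$. From any point, a path that is nondecreasing for $c$ leads to $S^+$, and it is also nondecreasing for $g$. Such a path cannot leave a local maximum of $g$. Thus $S^+$ meets all of them. ∎

## 3. THE ALGORITHMS

Each algorithm plans ridges and valleys separately, builds one function $G$ that carries both, and applies Lemma 1.

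### 3.1. Finite Range: Proof of Theorem 1

#### 3.1.1. Planning Level by Level

The rooted prize-collecting Steiner tree problem asks for a tree through a given root that minimizes its edge costs plus the penalties of the vertices it misses. For nonnegative data it has a polynomial time 2-approximation [11].

For $t=2,\dots,V$, let $U_t=\{f\ge t\}$. Add a root adjacent to all of $\Omega$. Each edge costs the number of its ends in $\Omega\setminus U_t$, and root edges cost an additional $\lambda/V$. Points of $U_t$ have penalty 1, and the others have penalty 0.

Let $g^*$ be optimal. Spanning the components of $\{g^*\ge t\}$ and attaching each to the root gives a solution of value at most

$$3^d\,|\{f<t\le g^*\}|+|\{g^*<t\le f\}|+(\lambda/V)\,\mathrm{osc}^+(g^*).$$

Compute a 2-approximate tree. Let $X_t$ be its points in $\Omega\setminus U_t$, let $S_t$ be the neighbors of the root, and let $Z_t$ be the points of $U_t$ that it misses. Do the same for $V+1-f$.

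Let $X$ be the union of all the sets $X_t$ from both runs, and let $z$ be the sum of all the sizes $|Z_t|$. Let $S^+$ and $S^-$ be the unions of the sets $S_t$ in the first and second run. Summing over levels gives

$$|X|+z+(\lambda/V)(|S^+|+|S^-|)\le4\cdot3^d\,\mathrm{OPT}. \tag{3}$$

#### 3.1.2. Checkerboard Patches

Tile $\Omega$ by boxes of side 4, and select those within $\ell_\infty$ distance 1 of $X$. Their union $Y$ has at most $8^d|X|$ points. Starting from $G=f$, overwrite the selected boxes one at a time, as follows.

A box $Q$ consists of $2^d$ cells of side 2, each containing one corner $c$ of $Q$. Give each cell one of the two checkerboard patterns of the values $1$ and $V$. To choose between them, let $c'$ be the neighbor of $c$ that lies outside the range of $Q$ in every coordinate. Let $c''$ be $c'$ with its first coordinate replaced by that of $c$. Give $c$ the value $1$ if $G(c'')\ge G(c')$, and $V$ otherwise. If $c'\notin\Omega$, choose freely.

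Call the $V$-pixels of $Q$ its *top* and the $1$-pixels its *bottom*. The pixels of a cell are mutually adjacent. So are the facing layers of two cells that share a face, and each layer contains both values. Hence the top is connected, and the tops of two overwritten boxes that share a face are adjacent. The same holds for bottoms.

Moreover, every outside neighbor $u$ of $Q$ reaches the top within $\{G\ge G(u)\}$ and the bottom within $\{G\le G(u)\}$. Indeed, suppose that coordinate $i$ of $u$ lies in the range of $Q$. Then $u$ is adjacent to two pixels of one cell that differ only in coordinate $i$, so it sees both values. Otherwise $u=c'$ for some corner $c$, and it uses $c''$ for one connection and $c$ for the other.

Let $r(x)$ be a top pixel of the box of $x$ if that box has been overwritten, and let $r(x)=x$ otherwise. The following invariant holds throughout:

*If $x,y\in U_t$ are adjacent, then $r(x)$ and $r(y)$ are joined in $\{G\ge t\}$.*

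To maintain it when $Q$ is overwritten, reroute a joining path through the top of $Q$ between its first and last visits to $Q$. The preceding paragraph supplies the entry and the exit.

At the end, the same conclusion holds for adjacent $x,y$ with $x\in X$. All boxes that meet the neighborhood of $x$ have been overwritten, and they are connected through shared faces.

Replace each seed $s\in S^+$ by $r(s)$. If $x\in U_t\setminus(Y\cup Z_t)$, its tree path to $S_t$ lies in $U_t\cup X$, so $\mathrm{cut}_{S^+}G(x)\ge t$. For $x\notin Y$, the difference $f(x)-\mathrm{cut}_{S^+}G(x)$ is therefore at most the number of sets $Z_t$ that contain $x$. Treat $S^-$ symmetrically, using bottoms. If a seed set is empty, give it an arbitrary point. This costs at most $2\lambda\le\mathrm{OPT}$ in total.

The function of Lemma 1 then has objective at most

$$V|Y|+z+\lambda(|S^+|+|S^-|)+\mathrm{OPT}\le(4\cdot24^d\,V+1)\,\mathrm{OPT},$$

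by (3). ∎

### 3.2. Infinite Range: Proof of Theorem 2

#### 3.2.1. Removing the Cheapest Maximum

We first treat maxima alone, on $\Omega$. The analysis combines the reverse greedy argument for $k$-medians [12] with the pairing of points in a tree used for Steiner problems [8, 9].

A *state* consists of a function $h\ge f$ and a seed set $S$. Its cost is

$$\Phi=\sum_x(h-f)^p(x)+\sum_x(f-\mathrm{cut}_S\,h)_+^p(x).$$

Start with $h=f$ and one seed in each local maximum of $f$, so that $\Phi=0$.

On the pairs $(x,s)$ with $s\le f(x)$, let $\mu$ be the measure with density $p(f(x)-s)^{p-1}$ in $s$. The *component* of $(x,s)$ is the component of $\{h\ge s\}$ that contains $x$. The second sum in $\Phi$ is the measure of the pairs whose component contains no seed. For $\sigma\in S$, let $D_\sigma$ be the set of pairs whose component contains $\sigma$ and no other seed.

A *move* chooses a seed $\sigma$, a value $t$ of $f$, and a path $P$ from $\sigma$ to another seed. It replaces $h$ by $\max\{h,t\}$ on $P$ and deletes $\sigma$. Its *price* is

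$$\sum_{x\in P:\ h(x)<t}(t-f(x))^p+\mu\{(x,s)\in D_\sigma:s>t\}.$$

Only pairs in $D_\sigma$ can lose their last seed, and those with $s\le t$ gain another one through $P$. So the move increases $\Phi$ by at most its price.

The algorithm repeatedly makes a cheapest move. Finding it takes one shortest path computation for each $\sigma$ and $t$.

**Lemma 2.** *For every $k\ge1$, the first state with $|S|\le k$ satisfies*

$$\Phi\le2^{p+1}3^d(1+\ln L)\,\|f-g\|_p^p$$

*for all $g$ on $\Omega$ with $\mathrm{osc}^+(g)\le k$.*

*Proof.* Round each value of $g$ to the nearest value of $f$, breaking ties downward. This at most doubles $|f-g|$ at every point. The rounding is monotone, so by (2) it does not increase $\mathrm{osc}^+$. Let $E=\|f-g\|_p^p$ after rounding. We show that a state with $j>k$ seeds has a move of price at most $2\cdot3^dE/(j-k)$. Summing over $j$ then proves the lemma.

Put $e_\sigma=\mu\{(x,s)\in D_\sigma:s>g(x)\}$. The sets $D_\sigma$ are disjoint, so

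$$\sum_\sigma e_\sigma\le\sum_x(f-g)_+^p(x).$$

Call $\sigma$ *idle* if no pair in $D_\sigma$ has $s\le g(x)$. An idle seed can be deleted with $t=\min f$ at price $e_\sigma$.

For every other seed, choose $(x_\sigma,t_\sigma)\in D_\sigma$ with $t_\sigma\le g(x_\sigma)$ and $t_\sigma$ as large as possible. Since $g$ and $h$ take only values of $f$, this maximum exists and is a value of $f$. The points $x_\sigma$ are distinct, because the components of two pairs at the same point are nested.

Partition $\Omega$ into at most $k$ rooted trees on which $g$ does not decrease toward the root. In each tree, all but at most one of the points $x_\sigma$ can be paired by edge-disjoint tree paths. To see this, take a maximum pairing of least total length: two paths that shared an edge could be re-paired more cheaply.

Consider a pair with $t_\sigma\le t_{\sigma'}$. On its tree path $\Gamma$ we have $g\ge t_\sigma$. Within $\{h\ge t_\sigma\}$, the seed $\sigma$ is joined to $x_\sigma$, and $\sigma'$ is joined to $x_{\sigma'}$. By maximality, every pair of $D_\sigma$ above $t_\sigma$ is counted in $e_\sigma$. So $\sigma$ can be deleted with $t=t_\sigma$ at price at most

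$$\sum_{x\in\Gamma}(g-f)_+^p(x)+e_\sigma .$$

The idle seeds and the pairs give at least $(j-k)/2$ candidate moves, which delete distinct seeds. Each point lies on fewer than $3^d$ of the paths. The prices therefore sum to at most $3^dE$. ∎

Run the algorithm on $f$ with $k^+$ and on $-f$ with $k^-$. This gives functions $h^+\ge f\ge h^-$, seed sets $S^\pm$, and costs $\Phi^\pm$.

#### 3.2.2. Weaving Ridges and Valleys

Let $D=\max\{h^+-f,\ f-h^-\}$, and let $\delta(u)$ be the maximum of $D$ within $\ell_\infty$ distance 1 of $u$.

**Lemma 3.** *One can construct a function $G$ on $\Omega_4$, and nonempty connected subsets $A_u,B_u$ of each block, with the following properties.*

1. *On the block of $u$ we have $|G-f(u)|\le\delta(u)$, with $G=f(u)+\delta(u)$ on $A_u$ and $G=f(u)-\delta(u)$ on $B_u$.*
2. *For adjacent $u,v$, the sets $A_u,A_v$ are joined in $\{G\ge\min(h^+(u),h^+(v))\}$, and the sets $B_u,B_v$ are joined in $\{G\le\max(h^-(u),h^-(v))\}$.*

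*Proof.* Use coordinates $\{0,1,2,3\}^d$ in each block. Pixels to which we assign no value keep the value $f(u)$.

*Face neighborhood, $d\ge3$.* Let $A_u$ consist of the pixels with at most one coordinate different from 0, and $B_u$ of those with at most one coordinate different from 1. These sets are connected, and they are disjoint because $d\ge3$. Each touches its counterpart in every adjacent block. Since $f+\delta\ge h^+$ and $f-\delta\le h^-$, property 2 follows.

*Full neighborhood.* Let $A_u$ and $B_u$ be the non-corner pixels with even and odd coordinate sum. We need three facts.

- Both sets are connected. Every non-corner pixel equals or is adjacent to pixels of both parities in the clique $\{1,2\}^d$.
- Both sets touch every corner of the block. For example, the origin is adjacent to $(1,0,\dots,0)$ and $(1,1,0,\dots,0)$.
- Both sets touch their counterparts in a block that shares a face. The central pixels of the two facing sides are mutually adjacent, and each side has both parities.

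The corners will provide the diagonal connections. Order $\Omega$ by the value of $f$, breaking ties arbitrarily. For each unit cube $C$ of $\Omega$, the $2^d$ blocks of $C$ meet in $2^d$ mutually adjacent corner pixels, which serve no other cube. Give the corner belonging to $u$ the value $f(u)+\delta(u)$ if $u$ is above all its $d$ face neighbors in $C$, and $f(u)-\delta(u)$ otherwise.

Adjacent points $u,v$ lie in a common cube $C$. Put $\eta=\max_C D$, so that $\delta\ge\eta$ on $C$. From $u$, take upward face steps in $C$ until none is possible, ending at $u'$. Define $v'$ in the same way. Follow the sets $A$ along both walks, and connect $A_{u'}$ to $A_{v'}$ through their raised corners. On this route,

$$G\ge\min(f(u),f(v))+\eta\ge\min(h^+(u),h^+(v)).$$

Downward walks end at points that lie below all their face neighbors in $C$. Their corners are lowered, so the same argument joins $B_u$ to $B_v$. ∎

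Replace each seed $u\in S^+$ by a pixel of $A_u$, and each seed $u\in S^-$ by a pixel of $B_u$. Let $g$ be the function of Lemma 1. Then $\mathrm{osc}^\pm(g)\le k^\pm$.

A pixel $x$ in the block of $u$ can reach $A_u$ and $B_u$ inside its block. By Lemma 3,

$$\min\{f(u)-\delta(u),\ \mathrm{cut}_{S^+}h^+(u)\}\le g(x)\le\max\{f(u)+\delta(u),\ \mathrm{fill}_{S^-}h^-(u)\}.$$

Since $\sum\delta^p\le3^d\sum D^p$ and each block has $4^d$ pixels,

$$\|f_4-g\|_p^p\le12^d(\Phi^++\Phi^-). \tag{4}$$

Finally, let $g^*$ be a competitor on $\Omega_4$, and let $\bar g(u)$ be its maximum on the block of $u$. Then $\|f-\bar g\|_p\le\|f_4-g^*\|_p$. The projection onto $\Omega$ maps $\{g^*\ge t\}$ onto $\{\bar g\ge t\}$ and maps connected sets to connected sets. By (2), $\mathrm{osc}^+(\bar g)\le k^+$. Lemma 2 now bounds $\Phi^+$, and block minima bound $\Phi^-$ in the same way. Substitution in (4) gives the stated inequality.

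Bounds $k^\pm>L$ give the same output as the bound $L$. To approximate (1), it thus suffices to try all $k^\pm\le L$. ∎

## 4. THE PLANAR OBSTRUCTION

We prove Theorem 3 by reduction from 3SAT. A single failure costs only one extra extremum. A large gap therefore needs many tests of the formula that all share the same few extrema. We arrange this by simulating a computation that conserves its number of ones, and so can be repeated indefinitely.

### 4.1. Wire Diagrams

**Definition 4 (Diagram and Linking).** *A diagram is a plane bipartite graph of wires and sites. Its $W$ wires have heights whose absolute values are $1,\dots,W$. Positive wires are ridges and negative wires are valleys. A wire outranks those of smaller absolute height.*

*A linking partitions the wires at each site into classes of a single sign, such that no two classes cross in the cyclic order. A wire is served at a site if its class contains a wire that outranks it. It is unserved if it is served at no site.*

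We use a standard property of noncrossing partitions [13]:

$$\text{at a site with $2k$ wires of alternating sign, at most $k-1$ are served.} \tag{5}$$

Indeed, if the ridges form $k-j$ classes, they separate the valleys into $j+1$ nonempty groups. So there are at least $k+1$ classes, and each contains a wire that is not served at this site.

Our diagram runs from top to bottom along vertical *lines* of alternating sign. Between operations each line carries one wire, which is either a *supply* or a *signal*. Ranks are handed out in decreasing order. A supply receives its rank when it starts, and a signal when an operation *retires* it. Within an operation, retired signals are ranked before new supplies. Signals that reach the bottom are ranked last.

The *bit* of a signal is 0 if it is served at the site where it starts. Otherwise, or if there is no such site, the bit is 1. To *relay* a retired signal is to end it at a two-wire site, from which a new wire continues its line. The retired signal outranks the new wire and cannot be served there.

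There are four operations, together with their mirror images.

**Move.** Lines $i,i+1,i+2$ carry a signal $c$ and supplies $z,T$. A site on line $i+1$ ends $z$ and starts a signal $y$. The wires $c$ and $T$ reach it by side branches, so its cyclic order is $(c,z,T,y)$. Retire $c$ and relay it to a supply.

**Clear.** Retire a signal and relay it to a new signal.

**Set.** Line $i$ carries a signal $c$, and lines $i-1,i+1,i+2$ carry supplies. End the supply on line $i+1$. Below its end, join $c$ to the supply on line $i+2$ by a two-wire site, and retire and end $c$. Below that, join the supply on line $i-1$ by a two-wire site to a new supply on line $i+1$. Below that, start a new signal on line $i$, at no site. Its bit is 1.

**Mix.** Lines $i,\dots,i+4$ carry $a,z,b,z',T$, where $a,b$ are signals and the rest are supplies. One site ends $z,b,z'$ and starts signals $y,m,y'$ on their lines. The wires $a$ and $T$ reach it by side branches, so its cyclic order is

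$$(a,\ z,\ b,\ z',\ T,\ y',\ m,\ y).$$

Retire $a$ and $b$, then retire $m$, and relay $a$ and $m$ to supplies. The inputs are $(a,b)$ and the outputs are $(y,y')$. In a *free* Mix, $b$ outranks $a$. In an *ordered* Mix, $a$ outranks $b$.

Call a transition from input bits to output bits *legal* if it preserves their sum and also satisfies the following: Clear has input 0, Set has input 1, and an ordered Mix does not have input $(1,0)$.

**Lemma 4.** *(a) If no signal retired by an operation is unserved, then its transition is legal or increases the sum of the bits.*

*(b) Every legal transition is realized by classes that serve exactly the inputs with bit 1, the outputs with bit 0, the new supplies, and, in a Mix, the wire $m$.*

*Proof.* (a) An input with bit 1 must be served within the operation. This is impossible in Clear. The claim for Set is immediate, and for Move it follows from (5).

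In a Mix, $m$ must be served at the main site. By (5), at most two of $a,b,y,y'$ are served there, so the sum does not decrease. Now suppose that the Mix is ordered and $a$ has bit 1. Then $a$ is in the class of $T$. The class of $m$ contains $a$, $b$ or $T$. Since the pair $\{m,b\}$ crosses $\{a,T\}$, in every case $m$ is in the class of $a$ and $T$. This isolates $y$ and $y'$, so the output is $(1,1)$.

(b) Link the two wires at every two-wire site. In a Move, use the class $\{z,y\}$ for bit 0 and $\{c,T\}$ for bit 1. In a Mix, use the following classes and leave the other wires alone.

| Input | Output | Classes |
|---|---|---|
| 00 | 00 | $\{z,y\},\{b,m\},\{z',y'\}$ |
| 11 | 11 | $\{a,b,T,m\}$ |
| 01 | 01 | $\{z,y\},\{b,T,m\}$ |
| 01 | 10 | $\{a,m\},\{z,y'\},\{b,T\}$ |
| 10 (free Mix) | 10 | $\{a,b,m\},\{z',y'\}$ |
| 10 (free Mix) | 01 | $\{a,b\},\{z',y\},\{T,m\}$ |

Each row is noncrossing and serves the stated wires. ∎

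### 4.2. Encoding a Formula

Store a word of $q$ bits on lines $4,8,\dots,4q$, out of $4q+3$ lines. To mix the bits on lines $4j$ and $4j+4$, move them to lines $4j+1$ and $4j+3$, apply Mix, and move the left output back from line $4j+2$ to line $4j$. The right output is already in place.

Legal transitions thus provide three kinds of instruction:

- optionally swap two adjacent bits;
- test that a bit is 0, or that it is 1;
- test that two adjacent bits satisfy $\le$ (or, by mirroring, $\ge$), and then optionally swap them.

From these we build four more.

*Shuffling.* The optional swaps of a bubble sort can rearrange an interval of bits in any way.

*Moving a constant.* A bit of known value passes its neighbor by an optional swap, followed by a test of its new position. We keep four spare constants $1,1,0,0$ and move them wherever they are needed.

*Testing adjacent bits $u,v$ for equality.* To their left, turn the spare constants $1,0$ into $(\alpha,\bar\alpha)$ by an optional swap. Move the other two constants between these and do the same, which gives $(\alpha,\beta,\bar\beta,\bar\alpha)$. Test $\alpha\le\beta$ and $\bar\beta\ge\bar\alpha$. This forces $\alpha=\beta$, so the six bits are

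$$(\alpha,\alpha,\bar\alpha,\bar\alpha,u,v).$$

Shuffle the last four and test that they read $1,1,0,0$. This can succeed exactly when $u=v=\alpha$. The first two bits then hold $u,v$, and the constants are restored.

*Permuting doubled bits.* Shuffle $(u,v,v)$ and test the first two bits for equality. The sum determines $u$ and $v$, so the result is $(v,v,u)$. Doing this twice exchanges two adjacent doubled bits, so doubled bits can be permuted at will. Unequal bundle sizes are used in a similar way to cross all-or-nothing flows in [14].

Now take a formula with $r$ clauses of three distinct literals each. The initial word $w^0$ consists of the four constants and one segment $1^{2r}0^{2r}$ for each variable. The *program* is as follows.

1. Shuffle each segment and test equality along each of its halves. The segment becomes $x^{2r}\bar x^{2r}$ for a freely chosen bit $x$.
2. Permute the doubled bits so that each clause has its own copies of its literals in six adjacent positions.
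3. For each clause, shuffle these six bits and test that the first is 1.
4. Shuffle the whole word.

A legal run from $w^0$ exists exactly when the formula is satisfiable, and in that case it can end at $w^0$.

A *round* applies Set at the ones of $w^0$ and Clear at its zeros, runs the program, and applies Clear at the zeros of $w^0$ again. Stack $R$ rounds. Let $N$ bound both the number of lines and the number of wires started in one round. It is polynomial in the size of the formula.

**Lemma 5.** *If the formula is satisfiable, some linking leaves at most $2N$ wires unserved and serves no wire twice. Otherwise every linking leaves at least $R$ wires unserved.*

*Proof.* In the first case, repeat a legal run and apply Lemma 4(b). Only wires that start at the top or end at the bottom of the diagram can be unserved.

Conversely, suppose that some round retires no unserved signal. Its program starts with ones at all the ones of $w^0$, because of Set. It ends with zeros at all the zeros of $w^0$, because of Clear. By Lemma 4(a) the sum of the bits never decreases, so it is constant. The program therefore starts at $w^0$ and all its transitions are legal, so the formula is satisfiable. For an unsatisfiable formula, each round thus retires an unserved signal. ∎

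### 4.3. From Diagrams to Images

Put $\lambda=W^2$ and $B=2R\lambda$. Each operation has a drawing of constant size on at most five lines. So the diagram can be drawn on a lattice of side $O(W)$, with the sites as disjoint squares and the wires as disjoint trees of lattice edges. A wire meets each of its squares in one boundary point, which is not a corner, and otherwise avoids all squares.

Magnify the drawing by $10B$ and leave a margin around it. Inside each square, continue the wires in their cyclic order to a central box of constant size, large enough to draw any noncrossing partition by disjoint trees. Draw everything along lattice lines with even coordinates, so that disjoint curves never touch. Define $f$ to be the height of the wire on each wire pixel, and 0 on the background.

**Satisfiable formulas.** Take the linking of Lemma 5. In each central box, join every class by a tree at the height of its highest-ranking wire. There are $O(W)$ sites and heights are at most $W$ in absolute value, so the error is $O(W^2)$, also after subdivision.

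Every served wire now touches a more extreme plateau of its own sign, and every wire touches the background. Each wire is served at most once, and always by a wire of higher rank, so the wires and links form a forest. The background is therefore connected, and it touches both signs. Only unserved wires give extrema, and

$$\mathrm{OPT}\le(2N+O(1))\,\lambda. \tag{6}$$

**Unsatisfiable formulas.** Let $g$ be any real function on $\Omega_\kappa$ with $\|f_\kappa-g\|_1<R\lambda$. Call a pixel *changed* if $|f_\kappa-g|\ge1/2$ there. Fewer than $B$ pixels are changed.

Around each square, one of the pixel rings at $\ell_\infty$ distances $1,\dots,B$ contains no changed pixel. Fix such a ring, and call it together with its interior a *disc*. The ring meets each incident wire in one segment, its *port*, and otherwise lies in the background.

Put two ridges in the same class if their ports are joined in the disc within $\{g>0\}$. Do the same for valleys within $\{g<0\}$. The 4-neighbor grid is planar, so distinct classes do not cross. This defines a linking, and by Lemma 5 it has at least $R$ unserved wires.

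Let $w$ be an unserved ridge of height $t$. It has more than $B$ pixels outside the discs, so we can choose an unchanged one, $x_w$. Let $C_w$ be the component of $\{g>t-1/2\}$ that contains $x_w$. Call a wire pixel *exposed* if it is not in the interior of a disc.

We claim that $C_w$ contains no exposed pixel of another wire. Otherwise some path in $C_w$ leads from an exposed pixel of $w$ to an exposed pixel $y$ of another wire, with no exposed wire pixel in between. Its intermediate pixels avoid the rings, since $g<1/2$ on the background of a ring. There are two cases.

- The intermediate pixels lie outside all discs. Then they are changed background pixels. There are more than $B$ of them, because distinct wires are at distance at least $10B$ there. This is impossible.
- They lie inside one disc. Then the path joins two ports. Since $y$ is unchanged and heights are distinct integers, its wire is a ridge higher than $t$. So $w$ is served, a contradiction.

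The sets $C_w$ are therefore disjoint. If those of $w$ and of a higher unserved ridge $w'$ met, then $C_w$ would contain $C_{w'}$ and with it the exposed pixel $x_{w'}$. Each $C_w$ contains a local maximum of $g$. In the same way, unserved valleys give distinct local minima. Hence $\mathrm{osc}(g)\ge R$, and

$$\mathrm{OPT}\ge R\lambda. \tag{7}$$

**Size.** We have $W=O(NR)$ and $L=O((BW)^2)=O(N^6R^8)$. Take $R=N^{16}$. The construction takes polynomial time, and $L=O(N^{134})$. The ratio between (7) and (6) is $\Omega(N^{15})$, which exceeds $L^{1/9}$ for large $N$. This proves Theorem 3. ∎

## 5. CONCLUSIONS

After a fourfold subdivision, oscillation regularization has a logarithmic approximation on every standard grid of dimension at least two on which a ridge and a valley can cross. On the one grid where they cannot, it is NP-hard to approximate within a power of $L$. With diagonal neighbors and a fixed number of gray levels, no subdivision is needed and the ratio is constant.

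We have not proved matching lower bounds for Theorems 1 and 2. We also do not know whether a logarithmic ratio is possible for arbitrary values without subdivision, or whether polynomial hardness in the plane persists for a fixed number of gray levels. Our results concern optimization only, and the quality of the minimizer as an image den(o)iser is a separate question.

## 6. REFERENCES

[1] S. Gu, Y. Zheng, and C. Tomasi, "Oscillation regularization," in *ICASSP*, 2012.

[2] P. K. Agarwal, J. M. Phillips, and B. Sadri, "Lipschitz unimodal and isotonic regression on paths and trees," arXiv:0912.5182, 2009.

[3] H. Edelsbrunner, D. Morozov, and V. Pascucci, "Persistence-sensitive simplification of functions on 2-manifolds," in *Symp. on Computational Geometry*, 2006.

[4] U. Bauer, C. Lange, and M. Wardetzky, "Optimal topological simplification of discrete functions on surfaces," *Discrete Comput. Geom.*, vol. 47, 2012.

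[5] C. Gray, F. Kammer, M. Löffler, and R. I. Silveira, "Removing local extrema from imprecise terrains," *Comput. Geom.*, vol. 45, 2012.

[6] P. Soille, "Optimal removal of spurious pits in grid digital elevation models," *Water Resources Research*, vol. 40, 2004.

[7] D. Zeng, E. Chambers, D. Letscher, and T. Ju, "To cut or to fill: a global optimization approach to topological simplification," *ACM Trans. Graphics*, vol. 39, 2020.

[8] M. Charikar, J. Naor, and B. Schieber, "Resource optimization in QoS multicast routing of real-time multimedia," *IEEE/ACM Trans. Networking*, vol. 12, 2004.

[9] F. Darabi Sahneh, S. Kobourov, and R. Spence, "Approximation algorithms for priority Steiner tree problems," arXiv:2108.13544, 2021.

[10] L. Vincent, "Morphological grayscale reconstruction in image analysis: applications and efficient algorithms," *IEEE Trans. Image Processing*, vol. 2, 1993.

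[11] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Comput.*, vol. 24, 1995.

[12] M. Chrobak, C. Kenyon, and N. Young, "The reverse greedy algorithm for the metric k-median problem," *Inform. Process. Lett.*, vol. 97, 2006.

[13] G. Kreweras, "Sur les partitions non croisées d'un cycle," *Discrete Math.*, vol. 1, 1972.

[14] B. M. P. Jansen, L. Khazaliya, P. Kindermann, G. Liotta, F. Montecchiani, and K. Simonov, "Upward and orthogonal planarity are W[1]-hard parameterized by treewidth," in *Graph Drawing*, 2023.
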